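\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\VR}{\mathcal{V}_{\mathcal{R}}}

\title{A Short Convergence Proof for Quantized Averaging in Open Multi-Agent Systems with Dynamic Links and Eventually Fixed Membership}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Hu, Johansson and Rikos for their quantized averaging algorithm QAOD. The setting is a directed network without delays, whose active set is eventually constant and whose links are from then on jointly strongly connected over bounded windows. If every departing node has an out-neighbor that stays, then almost surely all nodes eventually output the floor or the ceiling of the average. The proof uses a single probabilistic fact, that one random walk visits every node, and it covers the zero and negative weights that departures can create. The converse stated by those authors is false when read for a fixed network. We prove it as a worst-case statement: every time step that violates the departure condition, and in which some node stays, is part of a network on which the algorithm fails with probability at least $1/2$ for suitable initial states. For a fixed network with at least two final nodes, we also determine the exact condition for correctness.
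\end{abstract}

\section{Introduction}\label{sec:intro}

In quantized average consensus, the nodes of a network exchange integers in order to learn the average of their initial states up to rounding. In an open multi-agent system (OMAS) they must do so while nodes join and leave. Hu, Johansson and Rikos \cite{HJR25,HJR26} proposed the randomized algorithm QAOD for this task over time-varying directed links. Each node holds an integer value and an integer weight, cuts the value into as many nearly equal pieces as its weight, keeps one piece and scatters the others. A node that leaves hands a correction to a neighbor. The main theorem \cite[Theorem~1]{HJR26} concerns networks that eventually close and are then jointly strongly connected. It states that QAOD converges in finite time if and only if every departing node has an out-neighbor that stays.

The proof in \cite{HJR26} checks that two sums are conserved and refers to the closed-network analysis of \cite{RHJ22} for convergence itself. That analysis follows a population of randomly walking tokens together with one stationary token at each node. A departure, however, can leave a node with weight zero or less (Remark~\ref{rem:negative}), and such a node has no stationary token. A complete proof along those lines therefore needs both the token analysis and a further argument for these states.

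\medskip\noindent\textbf{Main Contributions.}
We replace both by one short argument that relies on no earlier convergence result. Throughout, the network has no delays, eventually closes, and is then jointly strongly connected over bounded windows (Assumptions~\ref{as:local}--\ref{as:conn}).
\begin{itemize}
\item We prove that QAOD converges almost surely under the departure condition (Theorem~\ref{thm:main}(i)). We follow only the \emph{first} random choice of each node at each step. These choices define random walks that do not depend on the data. Once the walks are known to visit every node, the rest is deterministic. The argument starts from arbitrary integer values and weights, provided that the total weight exceeds the number of nodes (Proposition~\ref{prop:closed}).
\item We prove that the departure condition is necessary in the worst case: any step that violates it, and in which some node stays, causes failure with probability at least $1/2$ for a suitable network and suitable initial states (Theorem~\ref{thm:main}(ii)). Some such reading is unavoidable, because the ``only if'' of \cite[Theorem~1]{HJR26} is false for a fixed network (Remark~\ref{rem:reading}).
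\item For a fixed network with at least two final nodes, we give a condition that is necessary and sufficient for almost sure correctness from all initial states (Theorem~\ref{thm:exact}). This result is not used in the proof of Theorem~\ref{thm:main}.
\end{itemize}
The two further algorithms of \cite{HJR26}, for processing delays and for networks that never close, are not treated here.

\medskip\noindent\textbf{Paper Organization.}
Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:notation} and~\ref{sec:problem} fix the model and the problem. Section~\ref{sec:main} describes the algorithm and states the main theorem, and Section~\ref{sec:exact} states the exact condition. Section~\ref{sec:concl} concludes. The whole proof of the main theorem is in Appendix~\ref{app:main}, and that of the exact condition is in Appendix~\ref{app:exact}.

\section{Related Works}\label{sec:related}

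Kashyap, Ba\c{s}ar and Srikant \cite{KBS07} proved almost sure convergence of integer gossip on undirected graphs, using a Lyapunov function that can decrease only finitely often. For static digraphs, Rikos and Hadjicostis \cite{RH19} introduced mass splitting and proved convergence by waiting until all pieces gather at one node. That short argument does not apply to QAOD, where every node of positive weight holds a piece back.

Rikos, Hadjicostis and Johansson \cite{RHJ21,RHJ22} analyze the version with a retained piece on closed dynamic networks, starting from weight two at every node. They measure the error by the total excess above the ceiling of the average plus the total shortfall below its floor, and they bound the probability that the walking tokens remove it. This gives quantitative estimates, which our proof does not provide and which \cite[Theorem~1]{HJR26} does not assert. Real-valued averaging in directed OMAS is studied in \cite{HD24}. The quantized algorithm considered here and its conservation law are due to \cite{HJR25,HJR26}. Table~\ref{tab:comp} summarizes what each convergence argument covers.

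Several of our ingredients are known. The estimate for a single walk is a time-varying form of \cite[Proposition~1]{RH19}. Our potential is a one-threshold relative of the error in \cite{RHJ21}. Cancellation of opposite signs until only one sign survives is the mechanism of binary interval consensus \cite{BTV09,DV12}, and driving a Markov chain by random maps drawn in advance is standard \cite{DF99}. What we add is the observation that, after the last cancellation, the walks formed by first choices carry both spare weight and low values, while high values stay where they are. As a result, no probability involving two or more tokens has to be estimated.

\begin{table}[ht]
\centering
\caption{Scope of the convergence arguments: (A) time-varying links, (B) nodes retain a piece, (C) starting weights may be negative, or zero with a nonzero value.}
\label{tab:comp}
\smallskip
\begin{tabular}{|l|c|c|c|}
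\hline
 & (A) & (B) & (C)\\ \hline
Gathering all pieces \cite{RH19} & no & no & no\\ \hline
Token analysis \cite{RHJ21,RHJ22}, invoked in \cite{HJR25,HJR26} & yes & yes & no\\ \hline
Proposition~\ref{prop:closed} & yes & yes & yes\\ \hline
\end{tabular}
\end{table}

\section{Notation and Background}\label{sec:notation}

\textbf{Notation.}
We write $\lfloor a\rfloor$ and $\lceil a\rceil$ for the floor and the ceiling of a real number $a$. Pairs of integers are added componentwise. Step $k$ leads from time $k$ to time $k+1$.

\medskip\noindent\textbf{OMAS with Dynamic Links.}
Let $\V'=\{v_1,\dots,v_n\}$ be the set of possible participants. A \emph{network} is a sequence of digraphs $(\V[k],\E[k])$, $k=0,1,\dots$, without self-loops, where $\V[k]\subseteq\V'$ is the set of nodes that are \emph{active} at time $k$. The sequence is fixed, so it does not depend on the random choices of the algorithm. The set of out-neighbors of $v_j$ at time $k$ is $\N_j^+[k]$. The \emph{remaining}, \emph{arriving} and \emph{departing} nodes of step $k$ form the sets
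\[
\R[k]=\V[k]\cap\V[k+1],\qquad
\A[k]=\V[k+1]\setminus\V[k],\qquad
\D[k]=\V[k]\setminus\V[k+1].
\]
We call a node $v_j\in\D[k]$ \emph{stranded} if $\N_j^+[k]\cap\R[k]=\emptyset$.

\section{Problem Formulation}\label{sec:problem}

Each node $v_j$ has an initial state $x_j\in\mathbb{Z}$ and, while active, an output $q_j^s[k]$. The target is the average $q[k]=|\V[k]|^{-1}\sum_{v_j\in\V[k]}x_j$.

\medskip\noindent\textbf{P1.}
An execution solves problem P1 if there is a time $k_0$ such that
\begin{equation}\label{eq:P1}
q_j^s[k]\in\bigl\{\lfloor q[k]\rfloor,\ \lceil q[k]\rceil\bigr\}
\qquad\text{for all } k\ge k_0 \text{ and all } v_j\in\V[k].
\end{equation}
This is problem P1 of \cite{HJR26}. It allows an output to move between the two admissible values.

\section{Quantized Average Consensus in OMAS that Eventually Close}\label{sec:main}

We work under three assumptions.

\begin{assumption}\label{as:local}
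At step $k$, each active node $v_j$ knows $\N_j^+[k]\cap\R[k]$. Messages are delivered and processed within the step in which they are sent.
\end{assumption}

\begin{assumption}\label{as:closed}
There are a time $k'$ and a set $\VR$ of $m\ge1$ nodes such that $\V[k]=\VR$ for all $k\ge k'$.
\end{assumption}

\begin{assumption}\label{as:conn}
There is an integer $T\ge1$ such that the digraph $(\VR,\E[k]\cup\dots\cup\E[k+T-1])$ is strongly connected for every $k\ge k'$.
\end{assumption}

Assumption~\ref{as:local} collects what Assumptions~1, 2 and~5 of \cite{HJR26} provide, and it serves only to make the algorithm executable. Assumption~\ref{as:closed} is Assumption~3 there. Assumption~4 of \cite{HJR26} divides the time from $k'$ on into windows of bounded length that all have the same strongly connected union. It implies our Assumption~\ref{as:conn}, with $T$ equal to twice the bound on the window length.

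\subsection{The Algorithm QAOD}

An active node $v_j$ holds a \emph{mass} $(y_j[k],z_j[k])\in\mathbb{Z}^2$, consisting of a value and a weight. At time $0$ this mass is $(2x_j,2)$. The output is $q_j^s[k]=\lfloor y_j[k]/z_j[k]\rfloor$. When $z_j[k]=0$ the output may be defined in any way. All random choices below are made independently.

\medskip\noindent\textbf{Remaining Strategy.}
Let $v_j\in\R[k]$ have mass $(y,z)$. As long as $z>1$, it removes the \emph{piece} $(\lfloor y/z\rfloor,1)$ from its mass and sends it to a uniformly chosen node of $(\N_j^+[k]\cap\R[k])\cup\{v_j\}$. It retains what is left. Its mass at time $k+1$ is the sum of what it retained and what was sent to it.

\medskip\noindent\textbf{Arriving Strategy.}
A node $v_j\in\A[k]$ starts at time $k+1$ with mass $(2x_j,2)$.

\medskip\noindent\textbf{Departing Strategy.}
A node $v_j\in\D[k]$ sends its \emph{surplus}
\begin{equation}\label{eq:surplus}
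e_j[k]=\bigl(y_j[k]-2x_j,\ z_j[k]-2\bigr)
\end{equation}
to a uniformly chosen node of $\N_j^+[k]\cap\R[k]$. A stranded node leaves without sending anything. We use the term surplus for \eqref{eq:surplus} at every active node.

\medskip\noindent\textbf{The Pieces.}
A remaining node of weight $z\le0$ sends nothing. A remaining node of weight $z\ge1$ retains weight one, and we count the retained part as the last of its $z$ pieces. We identify a piece with its value. Write $y=az+r$ with $0\le r<z$. For $z\ge2$, removing the piece $a$ leaves $a(z-1)+r$. This has the same quotient and remainder if $r<z-1$, and it equals $(a+1)(z-1)$ if $r=z-1$. So the pieces are $z-r$ copies of $a$ followed by $r$ copies of $a+1$. In particular,
\begin{equation}\label{eq:pieces}
\text{the first piece is }\lfloor y/z\rfloor,\quad
\text{the retained piece is }\lceil y/z\rceil,\quad
\text{and every piece is one of these two.}
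\end{equation}

\begin{remark}[Nonpositive weights]\label{rem:negative}
Take the complete digraph on $v_1,v_2,v_3$, and let $v_3$ address all its pieces to itself in steps $0$ and $1$. In step $0$, let $v_1$ and $v_2$ each send a piece to $v_3$. In step $1$, let $v_1$ depart and send its surplus $(-x_1,-1)$ to $v_2$. Then $v_2$ has mass $(x_2-x_1,0)$. With more nodes in the role of $v_1$, its weight becomes negative. These executions have positive probability and no node is stranded, so a convergence proof has to cover them.
\end{remark}

\subsection{Correctness Analysis}

\begin{theorem}\label{thm:main}
\emph{(i)} Let the nodes execute QAOD under Assumptions~\ref{as:local}--\ref{as:conn}. If
\begin{equation}\label{eq:handoff}
|\N_j^+[k]\cap\R[k]|\ge1\qquad\text{for every } k \text{ and every } v_j\in\D[k],
\end{equation}
then, for all initial states, P1 is solved with probability one.

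\emph{(ii)} Conversely, prescribe any single step $(\V[1],\E[1],\V[2])$ that violates \eqref{eq:handoff} and has $\R[1]\neq\emptyset$. This step extends to a network that satisfies Assumptions~\ref{as:local}--\ref{as:conn}, has no arrivals or departures at other steps, and on which, for suitable initial states, QAOD fails to solve P1 with probability at least $1/2$.
\end{theorem}

Both parts follow from a statement about the closed phase alone.

\begin{proposition}\label{prop:closed}
Let the nodes execute QAOD from time $k'$ under Assumptions~\ref{as:local}--\ref{as:conn}, starting from arbitrary integer masses whose sum $(Y,Z)$ satisfies $Z>m$. Then, with probability one, for all sufficiently large $k$ and all $v_j\in\VR$,
\[
z_j[k]\ge1\qquad\text{and}\qquad q_j^s[k]\in\bigl\{\lfloor Y/Z\rfloor,\ \lceil Y/Z\rceil\bigr\}.
\]
\end{proposition}

\noindent\textbf{PROOF.} Both results are proved in Appendix~\ref{app:main}.\hfill$\square$

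\begin{remark}[Intuition of the proof]
Fix an integer $c$. A piece above $c$ and a piece below $c$ can land on the same node only finitely often. After that, a node whose ratio $y/z$ is above $c$ stays above $c$, because it retains its largest piece. A node below $c$ sends its smallest piece first, so it pulls the recipient below $c$, and the recipient does the same in turn. This chain reaches every node, so ratios on both sides of $c$ cannot coexist.
\end{remark}

\begin{remark}[Relation to the original statement]\label{rem:reading}
Theorem~\ref{thm:main} differs from the wording of \cite[Theorem~1]{HJR26} in two respects. First, we make the qualifier ``with probability one'' explicit, as the introduction of \cite{HJR25} does. The time $k_0$ is random, since all nodes may address their pieces to themselves for arbitrarily long.

Second, we do not prove that a fixed network on which P1 is solved must satisfy \eqref{eq:handoff}, because this is false. Let $\V[0]=\{v_1,v_2,v_3\}$ and $\E[0]=\emptyset$, let $v_3$ depart in step $0$, and let $v_1$ and $v_2$ be linked in both directions from then on. Node $v_3$ is stranded. Yet the masses at time $1$ are $(2x_1,2)$ and $(2x_2,2)$, so by Proposition~\ref{prop:closed} P1 is solved almost surely for all initial states. Part~(ii) gives necessity for a condition imposed on each step separately, as \eqref{eq:handoff} is. The next section treats fixed networks.
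\end{remark}

\section{Exact Departure Condition for a Fixed Network}\label{sec:exact}

A \emph{plan} assigns to every departure of a non-stranded node one of that node's remaining out-neighbors as recipient. Given a plan, we define the \emph{doomed} nodes backwards in time:
\begin{itemize}
\item no node is doomed at a time $k\ge k'$;
\item a node of $\R[k]$ is doomed at time $k$ exactly when it is doomed at time $k+1$;
\item a node of $\D[k]$ is doomed at time $k$ exactly when it is stranded or its recipient is doomed at time $k+1$.
\end{itemize}
Thus a node is doomed when its chain of handoffs ends at a stranded node.

\begin{theorem}\label{thm:exact}
Fix a network that satisfies Assumptions~\ref{as:local}--\ref{as:conn} with $m\ge2$. QAOD solves P1 with probability one for all initial states if and only if, for every plan and every $k$, no edge of $\E[k]$ joins two nodes of $\R[k]$ of which exactly one is doomed at time $k$.
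\end{theorem}

\noindent\textbf{PROOF.} The proof is given in Appendix~\ref{app:exact}.\hfill$\square$

\begin{remark}[Intuition of Theorem~\ref{thm:exact}]
Under \eqref{eq:handoff} no node is ever doomed. Without \eqref{eq:handoff}, the surpluses that stranded nodes take away still add up to zero, unless a piece passes between a doomed node and one that is not doomed.
\end{remark}

\section{Conclusions}\label{sec:concl}

For delay-free networks that eventually close and are then jointly strongly connected over bounded windows, the almost sure convergence of QAOD under the departure condition follows from a conservation law, the triangle inequality, and the fact that a single random walk visits every node. The departure condition is necessary in the worst case, though not for each fixed network. Our argument gives no bound on the convergence time. Obtaining good bounds in the presence of nonpositive weights is a natural next question.

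\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first prove Proposition~\ref{prop:closed} in three steps, of which only the first involves probability. We then deduce the two parts of the theorem.

\subsection{Proof of Proposition~\ref{prop:closed}}

All times are at least $k'$, so every node is remaining and the total mass is always $(Y,Z)$. Let $\sigma_k(v)$ be the destination of the first piece that node $v$ sends in step $k$. A node with nothing to send draws $\sigma_k(v)$ all the same and ignores it. The variables $\sigma_k(v_j)$ are then independent and uniform on $\N_j^+[k]\cup\{v_j\}$. The \emph{trail} from $v$ at time $k$ is the sequence of nodes
\[
w_k=v,\qquad w_{s+1}=\sigma_s(w_s)\quad(s\ge k).
\]

\medskip\noindent\textbf{Step 1: Almost surely, every trail visits every node.}
Suppose that a trail is at a given node at time $s$, and consider the set of nodes that it can occupy $t$ steps later. This set never shrinks as $t$ grows, because staying put is allowed. By Assumption~\ref{as:conn}, it gains a node in every $T$ steps until it equals $\VR$. So any target node can be reached by some sequence of $mT$ draws, and this sequence has probability at least $m^{-mT}$, whatever was drawn before time $s$. The trail therefore misses the target for $\ell mT$ steps with probability at most $(1-m^{-mT})^\ell$, which tends to $0$ as $\ell\to\infty$. There are countably many choices of starting time, starting node and target, so the claim follows.

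From now on we fix an execution in which every trail visits every node. Call a node \emph{loaded} when its weight is at least $2$.

\medskip\noindent\textbf{Step 2: Every node is loaded at arbitrarily late times.}
A node of weight at least $1$ retains a piece, so its weight stays at least $1$. A node of weight at most $0$ sends nothing and gains weight with each piece that it receives. Hence there is a time $K$ from which on only nodes of weight at least $1$ receive pieces. Such a recipient also retains a piece, so it becomes loaded. Thus, for $k\ge K$,
\begin{equation}\label{eq:loaded}
v\text{ is loaded at time }k\quad\Longrightarrow\quad\sigma_k(v)\text{ is loaded at time }k+1.
\end{equation}
Since $Z>m$, some node is loaded at any given time $k\ge K$. By \eqref{eq:loaded}, the trail from that node is always at a loaded node, and it visits every node. This proves the claim. In particular, after increasing $K$, all weights are at least $1$ from time $K$ on.

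\medskip\noindent\textbf{Step 3: For each integer $c$, eventually no two ratios lie on opposite sides of $c$.}
At a time $k\ge K$, call $v_j$ \emph{high} if $y_j[k]>cz_j[k]$ and \emph{low} if $y_j[k]<cz_j[k]$. By \eqref{eq:pieces}, no node cuts both a piece above $c$ and a piece below $c$. Hence
\[
\Phi[k]:=\sum_{v_j\in\VR}\bigl|y_j[k]-cz_j[k]\bigr|
=\sum_{\text{pieces }p\text{ of step }k}|p-c|\ \ge\ \Phi[k+1].
\]
The last inequality is the triangle inequality for the pieces that each node collects, its retained piece included. It is strict if some node collects both a piece above $c$ and a piece below $c$. Since $\Phi$ is a nonnegative integer, this does not happen from some time $K_c\ge K$ on. So, from time $K_c$ on, a node that collects a piece above $c$ is high at the next time, and a node that collects a piece below $c$ is low at the next time. With \eqref{eq:pieces} this gives, for $k\ge K_c$:
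\begin{itemize}
\item[(a)] A high node stays high, because it retains the piece $\lceil y/z\rceil>c$.
\item[(b)] A low node that is not loaded stays low, because it retains its only piece.
\item[(c)] If $v$ is low and loaded at time $k$, then $\sigma_k(v)$ is low and loaded at time $k+1$, because it receives the piece $\lfloor y/z\rfloor<c$ and \eqref{eq:loaded} holds.
\end{itemize}
Suppose that some node is low at a time $k\ge K_c$. By Step~2 there is a first time $s\ge k$ at which it is loaded, and by (b) it is still low at time $s$. By (c), its trail from time $s$ is always at a low node. The trail visits every node, so every node is low at some time $\ge k$. By (a), no node is high at time $k$. This proves the claim.

\medskip\noindent\textbf{Conclusion.}
The numbers $y_j[k]-cz_j[k]$ add up to $Y-cZ$. For $c=\lfloor Y/Z\rfloor$ this sum is nonnegative, so a low node would force a high one. By Step~3, eventually no node is low. For $c=\lceil Y/Z\rceil$ the sum is nonpositive, so in the same way eventually no node is high. Hence, for all large $k$ and all $v_j\in\VR$,
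\[
\lfloor Y/Z\rfloor\ \le\ y_j[k]/z_j[k]\ \le\ \lceil Y/Z\rceil .
\]
Taking floors proves the proposition.\hfill$\square$

\subsection{Proof of Parts (i) and (ii)}

\textbf{Sufficiency.}
The surplus of a node is zero at time $0$ and on arrival. Moving a piece between remaining nodes does not change the total surplus of the active nodes. Under \eqref{eq:handoff} a departure does not change it either, since the departing node passes on exactly its own surplus. The total surplus is therefore always zero. At time $k'$ this says that $Y=2\sum_{v_j\in\VR}x_j$ and $Z=2m>m$. So $Y/Z=q[k]$ for all $k\ge k'$, and Proposition~\ref{prop:closed} gives \eqref{eq:P1} with probability one.

\medskip\noindent\textbf{Necessity.}
Choose a stranded node $v_j\in\D[1]$ and a node $v_l\in\R[1]$. Let $\V[0]=\V[1]$, and let $\E[0]$ consist of the single edge from $v_j$ to $v_l$. From time $k'=2$ on, use the complete digraph on $\VR=\V[2]$. Put $x_j=2m+1$ and let all other initial states be $0$, so that $q[k]=0$ for $k\ge2$.

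With probability $1/2$, node $v_j$ sends the piece $(2m+1,1)$ to $v_l$ in step $0$. At time $1$ this piece is the surplus of $v_l$, its negative is the surplus of $v_j$, and all other surpluses are zero. The surplus of $v_j$ is lost in step $1$, so $Y=Z=2m+1$. By Proposition~\ref{prop:closed}, almost surely on this event all nodes eventually output $1$, and P1 is not solved.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The recipients chosen by the departing nodes in an execution form a plan. Let $S[k]$ be the total surplus of the active nodes that are not doomed at time $k$ under this plan. Then $S[0]=(0,0)$. No node is doomed at time $k'$, so the total mass at that time is
\begin{equation}\label{eq:total}
(Y,Z)=\bigl(2m\,q[k'],\ 2m\bigr)+S[k'].
\end{equation}
Arrivals bring zero surplus. A remaining node keeps its status, a handoff moves surplus between nodes of the same status, and stranded nodes are doomed. Hence $S$ changes only when a piece moves between two remaining nodes of which exactly one is doomed.

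\medskip\noindent\textbf{Sufficiency.}
If the condition of the theorem holds, no such move is possible. Then $S[k']=(0,0)$ in every execution, and \eqref{eq:total} and Proposition~\ref{prop:closed} give \eqref{eq:P1} with probability one.

\medskip\noindent\textbf{Necessity.}
Suppose that, for some plan and some $k$, an edge of $\E[k]$ leads from $v_j\in\R[k]$ to $v_l\in\R[k]$ and exactly one of the two is doomed at time $k$. Then $k<k'$. Put $\varepsilon=1$ if $v_j$ is the doomed one and $\varepsilon=-1$ otherwise. Set $x_j=2m+\varepsilon$. Since $m\ge2$, the set $\VR$ contains a node other than $v_j$, so the other initial states can be chosen to make $q[k']=0$.

Consider the event that the departing nodes follow the plan and that, before time $k'$, all pieces are addressed to their senders, except that $v_j$ sends its first piece to $v_l$ in step $k$. This event prescribes finitely many draws, so it has positive probability. On it all surpluses are zero up to time $k$. Thus $v_j$ has mass $(2x_j,2)$ at time $k$, and the exceptional piece is $(x_j,1)$. Hence $S[k']=\varepsilon(x_j,1)$, and \eqref{eq:total} gives $Z=2m+\varepsilon>m$ and $Y=\varepsilon Z$. By Proposition~\ref{prop:closed}, almost surely on this event all nodes eventually output $\varepsilon\ne0$, so P1 is not solved.\hfill$\square$

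\end{document}
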